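\documentclass[10pt,reqno]{article}
\usepackage{amsthm,amsmath,amssymb}

\newcommand{\C}{{\mathbb C}}
\newcommand{\N}{{\mathbb N}}
\newcommand{\T}{{\mathbb T}}
\newcommand{\Db}{\overline{\mathbb D}}
\newcommand{\I}{\mathrm{i}}
\newcommand{\Sy}{\mathcal S(A,B)}
\newcommand{\Pp}{\mathcal P(A,B)}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\ord}{ord}

\newtheorem{theo}{Theorem}[section]
\newtheorem{cor}[theo]{Corollary}
\newtheorem{lem}[theo]{Lemma}
\newtheorem{Prop}[theo]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{ex}{Example}
\newtheorem{rem}{Remark}
\numberwithin{equation}{section}

\title{Critical Boundary Exponents for\\ Doubly Indexed Discrete Linear Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For $A,B\in\mathcal M_n(\C)$, consider the Fornasini--Marchesini system
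\[ x_{i,j}=Ax_{i-1,j}+Bx_{i,j-1}. \]
Bourget and McMillen showed that a uniform Kreiss condition on $z_1A+z_2B$ keeps solutions bounded when the boundary data lie in $\ell^1$. We determine how far the exponent $1$ can be raised. For arbitrary $A$ and $B$, the set of $p$ for which all $\ell^p$ data give bounded solutions is either empty or a closed interval $[1,p_*]$. Over all matrix sizes, the values of $p_*$ are exactly $\infty$, the numbers $2+2/k$ with $k\in\N$, the number $2$, and the rationals in $[1,2)$ whose reduced numerator is not $2$ modulo $4$. In particular, stability for a single $p>4$ implies stability for all bounded data, and $4$ cannot be lowered. The Kreiss condition, together with $B^kA\to0$ and $A^kB\to0$, is equivalent to $p_*\ge2$. We also prove that a system which is unstable for bounded data has gain at least $cN^{1/((n+1)(n+2))}$ on the $N\times N$ square, and that this exponent is asymptotically sharp as $n\to\infty$.
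\end{abstract}

\section{Introduction}

Given two matrices $A,B$ in the space $\mathcal M_n(\C)$ of complex $n\times n$ matrices, we write $\Sy$ for the recurrence
\begin{equation}\label{FM}
x_{i,j}=Ax_{i-1,j}+Bx_{i,j-1}\qquad(i,j\in\N),
\end{equation}
with the values $\{x_{i,0}\}_{i\ge1}$ and $\{x_{0,j}\}_{j\ge1}$ prescribed. This state-space model is due to Fornasini and Marchesini \cite{FM}. Unlike the 1D system $x_{k+1}=Ax_k$, it has an infinite-dimensional space of data, so its stability depends on the norm in which the data are measured.

Bourget and McMillen \cite{BM1} studied the two extreme norms. For bounded data, the system is asymptotically stable if the maximum of $\rho(z_1A+z_2B)$ over $|z_1|=|z_2|=1$ is less than $1$, and unstable if it exceeds $1$. For $\ell^1$ data, their Theorem~6.2 covers the borderline case as well: a uniform Kreiss resolvent condition on $z_1A+z_2B$ implies Lyapunov stability.

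Our objective is to describe what can happen between $\ell^1$ and $\ell^\infty$. Let $\Pp$ be the set of $p\in[1,\infty]$ for which all $\ell^p$ boundary data produce bounded solutions. Our main result, Theorem~\ref{main}, states that $\Pp$ is either empty or a closed interval $[1,p_*]$, and that the values of $p_*$, over all matrix sizes, form exactly the set
\begin{equation}\label{E}
\mathcal E=\Bigl\{\frac ab\in[1,2):\ \gcd(a,b)=1,\ a\not\equiv2\!\!\pmod 4\Bigr\}\cup\{2\}\cup\Bigl\{2+\frac2k:k\in\N\Bigr\}\cup\{\infty\}.
\end{equation}
Thus the critical exponents are dense below $2$, although values such as $6/5$ never occur. Above $2$, the only finite values are $4,3,8/3,5/2,\dots$. We obtain three further sharp statements.
\begin{itemize}
\item Stability for one $p>4$ implies stability for all bounded data. Stability for $p=4$ does not, even for $2\times2$ matrices.
\item The system is stable for $\ell^2$ data if and only if the Kreiss condition holds, $B^kA\to0$ and $A^kB\to0$. Under the Kreiss condition alone, no exponent above $1$ can be guaranteed. Under all three conditions, none above $2$ can.
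\item If an $n\times n$ system is unstable for bounded data, its gain on the $N\times N$ square is at least $cN^{1/((n+1)(n+2))}$, where $c>0$ depends on the system. For odd $n\ge3$, there are $n\times n$ systems whose gain has exact order $N^{1/((n-1)(n+3))}$.
\end{itemize}

The closest earlier results concern $p=\infty$. In \cite{BM2}, Bourget and McMillen reduce Lyapunov stability to a Wiener-norm bound for the powers of two transfer matrices. They settle the $2\times2$ case and the case of finitely many simple critical eigenvalues, and they exhibit unstable systems with unitary pencil. In \cite{BM3} they show that $c_0$ data and bounded data give the same notion of Lyapunov stability. In the theory of difference schemes, maximum-norm stability was characterized by Thom\'ee \cite{Th} for scalar symbols and by Serdyukova \cite{Se} for systems, and scalar growth rates were found by Hedstrom \cite{He}; see \cite{Be} for recent sufficient conditions for vector schemes. We therefore claim no novelty for the case $p=\infty$ of our stability criterion. For a simple eigenvalue, the exponent $2+2/k$ comes from the classical dyadic estimates of \cite{BTW}. Discrete thresholds also arise, for different norms, in the integrability theory of rational functions on the bidisk \cite{BPS,Kn}. To our knowledge, the list \eqref{E}, the $\ell^2$ characterization and the sharp dependence on $n$ are new.

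The main difficulty is that eigenvalues may collide on the unit circle, where their spectral projections can have poles. We group the eigenvalues according to their Taylor expansions and attach two integers to each group: $m\ge1$ measures dispersion, and $d\ge0$ is a pole order. The group imposes the condition $2/p-1\ge(2d-1)/m$. The integrality of $m$ and $d$ accounts for the shape of \eqref{E}.

The paper is arranged as follows:
\begin{itemize}
\item Section~2 fixes the definitions, and Section~3 develops the local spectral theory.
\item Section~4 gives a necessary and sufficient condition for stability when $1<p\le\infty$.
\item Section~5 treats the Kreiss condition, constructs examples and proves the classification.
\item Section~6 studies the dependence on $n$, and Section~7 lists remaining questions.
\end{itemize}

\section{Definitions}

We write $\N=\{1,2,\dots\}$, $\T$ for the unit circle and $\Db$ for the closed unit disk. For boundary data $\xi$, let $\|\xi\|_p$ be the larger of the $\ell^p$ norms of the two boundary sequences.

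\begin{defn}
The system $\Sy$ is \emph{$\ell^p$-stable} if there is a constant $C$ such that
\[ \sup_{i,j\ge1}\|x_{i,j}\|\le C\|\xi\|_p \]
for all $\xi$. The set of such $p\in[1,\infty]$ is $\Pp$. When it is nonempty, its supremum $p_*$ is the \emph{critical exponent}. The \emph{gain} on the $N\times N$ square is
\[ \Gamma(N)=\sup\{\|x_{i,j}\|:\ 1\le i,j\le N,\ \|\xi\|_\infty\le1\}. \]
\end{defn}

\begin{rem}
By the uniform boundedness principle, $\ell^p$-stability means that all $\ell^p$ data give bounded solutions. For $p=\infty$ it is the Lyapunov stability of \cite{BM1}. Clearly $p\in\Pp$ implies $[1,p]\subset\Pp$.
\end{rem}

The \emph{Kreiss condition} and the \emph{axis condition} are, respectively,
\begin{align*}
\text{(KC)}\quad&\sup_{(z_1,z_2)\in\T^2}\ \sup_{|z|>1}\ (|z|-1)\,\bigl\|(zI-z_1A-z_2B)^{-1}\bigr\|<\infty,\\
\text{(AC)}\quad&B^kA\to0\quad\text{and}\quad A^kB\to0\qquad(k\to\infty).
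\end{align*}
As in \cite{BM2}, we use the transfer matrices
\[ T(w)=\sum_{k\ge0}B^kAw^k,\qquad U(z)=\sum_{k\ge0}A^kBz^k. \]
They satisfy
\begin{equation}\label{fact}
I-zA-wB=(I-wB)(I-zT(w))=(I-zA)(I-wU(z)).
\end{equation}
In finite dimensions the convergence in (AC) is necessarily exponential. Hence (AC) makes $T$ and $U$ holomorphic in a neighborhood of $\Db$.

\begin{defn}
The system is \emph{regular} if (AC) holds and $\rho(T(w))\le1$, $\rho(U(z))\le1$ for all $z,w\in\T$.
\end{defn}

For a power series or a function on the circle, $\|f\|_{(r)}$ denotes the $\ell^r$ norm of its Taylor or Fourier coefficients. Functions of $\theta$ supported near $0$ are regarded as $2\pi$-periodic. By Young's inequality, multiplication by a function $a$ increases $\|\cdot\|_{(r)}$ by a factor of at most $C\|a\|_{C^2}$. We write $p'$ for the conjugate exponent of $p$, and
\[ \sigma=\frac1p-\frac12. \]
The constants implicit in $\lesssim$ and $\asymp$ may depend on $A$, $B$ and $p$.

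\section{Preliminary results}

For $p=\infty$, the first assertion below is Theorem~3.1 of \cite{BM2}.

\begin{Prop}\label{transfer}
The system $\Sy$ is $\ell^p$-stable if and only if $\|T^N\|_{(p')}$ and $\|U^N\|_{(p')}$ are bounded in $N$. If it is $\ell^p$-stable for some $p>1$, then it is regular.
\end{Prop}

\begin{proof}
By linearity, the two axes may be treated separately. If $x_{i,0}=0$ for all $i$, the series $Y_i=\sum_{j\ge1}x_{i,j}w^j$ satisfy $Y_i=AY_{i-1}+wBY_i$, so $Y_i=T^iY_0$. By duality, the norm of the map $\{x_{0,l}\}\mapsto x_{i,j}$ on $\ell^p$ is comparable to the $\ell^{p'}$ norm of the first $j$ coefficients of $T^i$. The other axis gives $U$.

If $p>1$, then $p'<\infty$, so the coefficients of $T$ and $U$ tend to zero. This is (AC). Moreover, $\|T(w)^N\|\le C/(1-|w|)$ for $|w|<1$. Thus $\rho(T(w))\le1$ in the open disk, and by continuity on $\T$. The same applies to $U$.
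\end{proof}

\subsection*{Critical blocks and clusters}

Let the system be regular, and fix $w_0\in\T$. By analytic perturbation theory \cite[Chapter II]{Ka}, there is a holomorphic invertible matrix $S(\theta)$, defined near $\theta=0$, such that
\begin{equation}\label{block}
S(\theta)^{-1}T(w_0e^{\I\theta})S(\theta)=\operatorname{diag}\bigl(\lambda_1e^{H_1(\theta)},\dots,\lambda_re^{H_r(\theta)},T_-(\theta)\bigr).
\end{equation}
Here the $\lambda_k$ are the distinct unimodular eigenvalues of $T(w_0)$, each $H_k$ is holomorphic with $H_k(0)$ nilpotent, and $\rho(T_-(0))<1$. We call the $H_k$ the \emph{critical blocks} of $T$ at $w_0$, and we define those of $U$ in the same way.

Fix a critical block $H$. Its eigenvalues are convergent Puiseux series $h(\theta)$, called its \emph{branches}. They satisfy $h(0)=0$, and $\re h\le0$ for real $\theta$. The next lemma is a version of the known Puiseux description of stable polynomials; see \cite{BKPS}.

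\begin{lem}\label{branch}
Every branch is of one of the following two kinds:
\begin{enumerate}
\item[(a)] \emph{conservative}: $h=\I\phi$, where $\phi$ is a convergent power series with real coefficients;
\item[(b)] \emph{dissipative of order $K$}: $h=\I\phi+\kappa\theta^K+o(\theta^K)$, where $K$ is even, $\re\kappa<0$, and $\phi$ is a real polynomial of degree less than $K$.
\end{enumerate}
\end{lem}

\begin{proof}
If (a) fails, let $\kappa\theta^\beta$ be the first term that is not a purely imaginary multiple of an integer power. Continuing $h$ to $\arg\theta=\pi l$ gives $\re(\kappa e^{\I\pi l\beta})\le0$ for every integer $l$. Suppose that $\beta$ is not an even integer. Then the numbers $\kappa e^{\I\pi l\beta}$ sum to zero over a period in $l$, so all of them are purely imaginary. This makes $\kappa$ purely imaginary and $\beta$ an integer, a contradiction. Hence $\beta$ is even and $\re\kappa<0$.
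\end{proof}

For a power series $\phi$ with $\phi(0)=0$, let $q(\phi)$ be the least degree $\ge2$ that occurs in it. If $\phi$ is linear (possibly zero), we set $q(\phi)=\infty$ and $\delta^{q(\phi)}=0$ for $0<\delta<1$.

\begin{defn}
Let $\tau\in\N$, and let $\psi$ be a real polynomial of degree less than $\tau$ with $\psi(0)=0$. The pair $c=(\tau,\psi)$ is a \emph{cluster of level $\tau$} if some branch satisfies $h=\I\psi+O(\theta^\tau)$. Such branches \emph{belong} to $c$. For small $\theta\ne0$, let $\Pi_c(\theta)$ be their total spectral projection, and put
\[ X_c=\theta^{-\tau}(H-\I\psi I)\Pi_c. \]
Let $d(c)\ge0$ be the least integer such that $\theta^{d(c)}X_c^l\Pi_c$ is holomorphic at $0$ for all $l\ge0$. Finally, put
\[ m(c)=\begin{cases}1&\text{if $\psi$ is linear},\\ \tau-q(\psi)+1&\text{otherwise},\end{cases}\qquad s(c)=\frac{2d(c)-1}{m(c)}. \]
\end{defn}

Let us check that $d(c)$ exists. Distinct branches are separated by a power of $|\theta|$, so all spectral projections are $O(|\theta|^{-M})$ for some $M$. The set of branches in $c$ is invariant under continuation around $0$. Hence $\Pi_c$ and $X_c$ are meromorphic. The characteristic polynomial $\Delta_c(\theta,\zeta)$ of $X_c$ on the range of $\Pi_c$ has bounded roots, and therefore holomorphic coefficients. By the Cayley--Hamilton theorem, only finitely many $l$ need to be considered.

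There is one cluster of level $1$, and its projection is $I$. Let $h$ belong to $c=(\tau,\psi)$. By Lemma~\ref{branch}, either $h$ is dissipative of order $\tau$, or it belongs to exactly one cluster $c'=(\tau+1,\psi+\beta\theta^\tau)$. We call $c$ the \emph{parent} of $c'$. If $\Pi_c^-$ is the projection for the branches of the first kind, then
\begin{equation}\label{split}
\Pi_c=\Pi_c^-+\sum_{c'\text{ with parent }c}\Pi_{c'}.
\end{equation}
Note that $\Pi_c^-=0$ when $\tau$ is odd, and that $m(c)=\max\{1,m(c')-1\}$.

\begin{lem}\label{calculus}
Let $c$ be a cluster and $d=d(c)$. For complex $\theta$ near $0$, the following hold.
\begin{enumerate}
\item[(a)] $E_c(\theta,t)=\theta^de^{tX_c}\Pi_c$ is holomorphic in $\theta$ and $t\in\C$, and $E_c(0,\cdot)\not\equiv0$.
\item[(b)] $\theta^d\Pi_{c'}$ is holomorphic whenever $c$ is the parent of $c'$.
\item[(c)] There is $\eta>0$ such that $\|\theta^de^{tX_c}\Pi_c^-\|\lesssim e^{-\eta|t|}$ for $|\arg t|\le\eta$.
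\end{enumerate}
\end{lem}

\begin{proof}
The Cayley--Hamilton theorem gives a finite expansion
\[ \theta^d(\zeta I-X_c)^{-1}\Pi_c=\Delta_c(\theta,\zeta)^{-1}\sum_l b_l(\theta,\zeta)\,\theta^dX_c^l\Pi_c \]
with holomorphic scalars $b_l$, the inverse being taken on the range of $\Pi_c$. This function is holomorphic near $\theta=0$ as long as $\zeta$ avoids the roots of $\Delta_c(0,\cdot)$. Each purely imaginary root corresponds to one cluster $c'$. The other roots lie in $\re\zeta<0$ and correspond to $\Pi_c^-$.

Multiply by $e^{t\zeta}$ and integrate over a fixed contour. A contour around all the roots gives the holomorphy in (a). A contour around one imaginary root, with $t=0$, gives (b). A contour in $\re\zeta<0$ gives (c). Finally, the derivatives of $E_c(0,\cdot)$ at $t=0$ are the values of $\theta^dX_c^l\Pi_c$ at $\theta=0$. They do not all vanish, because $d$ is minimal and $\|\Pi_c\|\ge1$.
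\end{proof}

For a conservative branch $\I\phi$ with spectral projection $\Pi$, we call $Q=(H-\I\phi I)\Pi$ its \emph{nilpotent part}.

\begin{lem}\label{deep}
There is $L\ge2$ such that every cluster $(\tau,\psi)$ with $\tau\ge L$ consists of one conservative branch $\I\phi$, possibly repeated, and $q(\psi)=q(\phi)$. Let $c_\tau$, $\tau\ge L$, be the clusters containing this branch, and let $Q$ be its nilpotent part.
\begin{enumerate}
\item[(a)] If $Q\not\equiv0$, then $s(c_\tau)>1$ for large $\tau$.
\item[(b)] If $Q\equiv0$, then $s(c_\tau)$ is constant when $\phi$ is linear, and tends to $0$ otherwise.
\end{enumerate}
\end{lem}

\begin{proof}
Take $L$ larger than the orders of the dissipative branches, the finite values $q(\phi)$ for conservative branches, and the orders of vanishing of the differences of distinct conservative branches. Then $X_{c_\tau}$ is the sum of $\theta^{-\tau}Q$ and a holomorphic scalar multiple of $\Pi$. In case (a), $d(c_\tau)\ge\tau-O(1)$ while $m(c_\tau)\le\tau$. In case (b), $d(c_\tau)$ is the pole order of $\Pi$, which does not depend on $\tau$.
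\end{proof}

\subsection*{An oscillatory estimate}

The following estimate is of a standard type; compare \cite{BTW}.

\begin{lem}\label{osc}
Let $\phi$ be real-valued and analytic near $0$, with $\phi(0)=0$ and $q=q(\phi)$. Let $\delta>0$ be small and $t\ge0$. Suppose that $a$ is smooth, is supported in $\delta/2\le|\theta|\le2\delta$, and satisfies $\|a^{(k)}\|\le\delta^{-k}$ for $k=0,1,2$. Then, for $1\le p\le\infty$,
\[ \|e^{\I t\phi}a\|_{(p')}\le C_\phi\,\delta^{1/p}(1+t\delta^q)^{-\sigma}. \]
If $t\delta^q\le1$, it is enough that $a$ be supported in $|\theta|\le2\delta$.
\end{lem}

\begin{proof}
Put $\Lambda=1+t\delta^q$. Every Fourier coefficient is $O(\delta\Lambda^{-1/2})$. This is trivial if $t\delta^q\le1$. Otherwise it is van der Corput's second derivative estimate \cite[Chapter VIII]{St}, since $|\phi''|\asymp\delta^{q-2}$ on the support.

Now let $y=|l-t\phi'(0)|\ge C\Lambda/\delta$, with $C$ large. The phase $t\phi-l\theta$ has first derivative of size $y$, and its second and third derivatives are $O(y/\delta)$ and $O(y/\delta^2)$. Two integrations by parts bound the $l$th coefficient by $O(\delta(\delta y)^{-2})$. The $\ell^{p'}$ norm is therefore $O(\delta\Lambda^{-1/2}(\Lambda/\delta)^{1/p'})$, as claimed.
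\end{proof}

\section{The general matrix case}

For a cluster $c$, put
\[ e(c)=\frac12+m(c)\sigma-d(c). \]
The inequality $e(c)\ge0$ is equivalent to $s(c)\le2/p-1$. We first show that each cluster gives a lower bound which the other eigenvalues cannot cancel. The cluster is isolated by averaging over time.

\begin{Prop}\label{lower}
Let $\Sy$ be regular, and let $c=(\tau,\psi)$ be a cluster of a critical block $H$ of $T$. Then
\[ \max_{1\le k\le N}\|T^k\|_{(p')}\gtrsim N^{-e(c)/\tau}. \]
The same statement holds for $U$.
\end{Prop}

\begin{proof}
Write $d=d(c)$ and $m=m(c)$, and call the maximum $M_N$. By Lemma~\ref{calculus}(a), there is $t_0\in(0,1)$ with $E_c(0,t_0)\ne0$. Choose smooth bump functions $g_1,g_2\ge0$, supported in $(0,1)$ and $(1/2,2)$ and so concentrated near $t_0$ and $1$ that
\[ Z=\iint g_1(t)g_2(y)\,y^{-d}E_c(0,ty^\tau)\,dy\,dt\ne0. \]
For large $N$, put $\delta=N^{-1/\tau}$ and
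\[ J=\iint g_1(t)g_2(\theta/\delta)\,e^{-\I Nt\psi(\theta)}e^{NtH(\theta)}\,d\theta\,dt. \]

Insert $I=\Pi_c+(I-\Pi_c)$. The substitution $\theta=\delta y$ shows that the first part contributes $\delta^{1-d}(Z+o(1))$. For the second part, integrate first in $t$. With $G(\zeta)=\int g_1(t)e^{t\zeta}dt$, this produces
\[ \sum_{h\notin c}\ \sum_{l<n}\frac{G^{(l)}\bigl(N(h-\I\psi)\bigr)}{l!}\,N^l(H-hI)^l\Pi_h, \]
where $h$ runs over distinct branches and $\Pi_h$ is the spectral projection of $h$. The arguments $N(h-\I\psi)$ lie in the closed left half-plane. Since $h\notin c$, their moduli are at least a fixed negative power of $\delta$. Every derivative of $G$ decays faster than any power in that half-plane, whereas the other factors grow at most like powers of $1/\delta$. The second part is thus $O(\delta^k)$ for every $k$, and
\begin{equation}\label{J1}
\|J\|\gtrsim\delta^{1-d}.
\end{equation}

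On the other hand, let $\tilde\chi$ be a fixed cutoff equal to $1$ near $0$. By \eqref{block}, the function $\tilde\chi e^{NtH}$ is obtained from $T(w_0e^{\I\theta})^{\lfloor Nt\rfloor}$ by multiplying on both sides by matrices with uniformly bounded $C^2$ norms. Hence $\|\tilde\chi e^{NtH}\|_{(p')}\lesssim M_N$. Also, $1+Nt\delta^{q(\psi)}\asymp\delta^{1-m}$ on the support of $g_1$. Parseval's identity, H\"older's inequality and Lemma~\ref{osc}, with $p$ and $p'$ interchanged, give
\[ \|J\|\lesssim M_N\,\delta^{1/p'}\delta^{(1-m)\sigma}=M_N\,\delta^{1/2-m\sigma}. \]
Comparison with \eqref{J1} yields $M_N\gtrsim\delta^{e(c)}$.
\end{proof}

These turn out to be the only obstructions, even when equality holds.

\begin{theo}\label{criterion}
Let $A,B\in\mathcal M_n(\C)$ and $1<p\le\infty$. The system $\Sy$ is $\ell^p$-stable if and only if it is regular and
\begin{equation}\label{cond}
\frac{2d(c)-1}{m(c)}\le\frac2p-1
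\end{equation}
for every cluster $c$ of every critical block of $T$ and $U$. For a regular system, it suffices to check \eqref{cond} on a finite collection of blocks that does not depend on $p$.
\end{theo}

\begin{proof}
Necessity follows from Propositions~\ref{transfer} and~\ref{lower}. We prove sufficiency for $T$; the argument for $U$ is identical.

Fix a smooth function $\chi$ that equals $1$ on $[-1,1]$ and is supported in $[-2,2]$. For each $w_0\in\T$, choose $\varepsilon>0$ so small that \eqref{block}, and Lemmas~\ref{calculus} and~\ref{osc} for the clusters of level at most $L$ and the conservative branches, apply on $|\theta|\le10\varepsilon$. We also require $\rho(T_-)<1$ there. This choice does not involve $p$. Finitely many of the arcs $|\theta|<\varepsilon$ cover $\T$, and the blocks at their centers form the finite collection. The powers of $T_-$ decay exponentially in $C^2$. By a partition of unity, it is enough to bound
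\[ \|\chi(\theta/\varepsilon)e^{NH}\|_{(p')} \]
for large $N$, when all clusters of $H$ satisfy $e(c)\ge0$. By Lemma~\ref{deep}(a), the conservative branches of $H$ then have no nilpotent part.

\medskip\noindent\emph{Step 1: decomposition.}
Put $\chi_0=0$, $\chi_\tau=\chi(N^{1/\tau}\theta)$ for $1\le\tau<L$, and $\chi_L=\chi(\theta/\varepsilon)$. Repeated use of \eqref{split} gives
\[ \chi_LI=\sum_{c:\ \tau\le L}(\chi_\tau-\chi_{\tau-1})\Pi_c+\sum_{c:\ \tau<L}(\chi_L-\chi_\tau)\Pi_c^-, \]
where $c=(\tau,\psi)$. Hence $\chi_Le^{NH}$ is a finite sum of terms of three types:
\begin{align*}
\text{(I)}\quad&(\chi_\tau-\chi_{\tau-1})\,e^{\I N\psi}\bigl(e^{N\theta^\tau X_c}-I\bigr)\Pi_c&&(\tau<L),\\
\text{(II)}\quad&(\chi_L-\chi_\tau)\,e^{\I N\psi}e^{N\theta^\tau X_c}\Pi_c^-&&(\tau<L),\\
\text{(III)}\quad&(\chi_\tau-\chi_{\tau-1})\,e^{\I N\psi}\Pi_c&&(\tau\le L).
\end{align*}
When $\tau=L$, the phase $\psi$ in (III) is replaced by the full phase $\phi$ of Lemma~\ref{deep}.

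Split each term with the cutoffs $\chi(\theta/\delta)-\chi(2\theta/\delta)$, where $\delta$ runs over powers of $2$. Put $u=N\delta^\tau$, $d=d(c)$ and $m=m(c)$. If $\psi$ is nonlinear, then $q=q(\psi)\le\tau-1$, and $N\delta^{\tau-1}\gtrsim1$ on every nonzero piece. Thus $1+N\delta^q\asymp u\delta^{1-m}$, and the bound in Lemma~\ref{osc} is comparable to
\begin{equation}\label{factor}
u^{-\sigma}\delta^{1/2+m\sigma}.
\end{equation}
If $\psi$ is linear, the same holds without the factor $u^{-\sigma}$.

\medskip\noindent\emph{Step 2: types} (I) \emph{and} (II).
In (I) we have $u\lesssim1$, and the amplitude is $O(u\delta^{-d})$ by Lemma~\ref{calculus}(a). In (II) we have $u\gtrsim1$ and $\tau$ even, and the amplitude is $O(e^{-\eta u}\delta^{-d})$ by Lemma~\ref{calculus}(c), after decreasing $\eta$. By Cauchy's estimates, each derivative costs a factor $O(1/\delta)$. Since $e(c)\ge0$, the pieces have norms
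\[ O\bigl(u(1+u^{-\sigma})\bigr)\qquad\text{and}\qquad O\bigl(e^{-\eta u}(1+u^{-\sigma})\bigr), \]
respectively. As $u$ runs through a geometric progression and $|\sigma|\le1/2$, both sums are bounded uniformly in $N$.

\medskip\noindent\emph{Step 3: type} (III).
Let $c^*$ be the parent of $c$. Suppose first that $\psi$ is linear. Then $e(c^*)\ge0$ reads $d(c^*)\le1/p<1$. Hence $\Pi_c$ is holomorphic by Lemma~\ref{calculus}(b). (If $\tau=1$, there is no parent and $\Pi_c=I$.) The last sentence of Lemma~\ref{osc} now bounds the terms containing $\chi_\tau$ and $\chi_{\tau-1}$ separately, without dyadic splitting.

Suppose next that $\psi$ is nonlinear. The amplitude is $O(\delta^{-d(c^*)})$, and $m(c^*)=m-1$. With $v=N\delta^{\tau-1}\gtrsim1$, \eqref{factor} bounds each piece by a constant times
\[ u^{-\sigma}\delta^{1/2+m\sigma-d(c^*)}=v^{-\sigma}\delta^{e(c^*)}. \]
If $\sigma>0$, this is $O(v^{-\sigma})$, which is summable. If $\sigma=0$, then $d(c^*)=0$, and the bound $\delta^{1/2}$ is summable. If $\sigma<0$, then $d(c^*)=d(c)=0$, and Lemma~\ref{deep}(b) excludes nonlinear conservative branches. Therefore $\tau<L$ and $u\lesssim1$, and the bound $u^{|\sigma|}\delta^{e(c)}$ is again summable. All these sums are bounded uniformly in $N$.
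\end{proof}

\begin{rem}\label{sup}
For $p=2$, condition \eqref{cond} says that $d(c)=0$ for all clusters. The terms (I)--(III) are then bounded pointwise. Hence $\ell^2$-stability implies that $T^N$ and $U^N$ are uniformly bounded on $\T$.
\end{rem}

\section{Critical exponents}

\subsection*{The Kreiss condition}

We use two known results. The Kreiss matrix theorem (see \cite{LT}) says that (KC) is equivalent to a bound $\|(z_1A+z_2B)^k\|\le M$, uniform in $k$ and $(z_1,z_2)\in\T^2$. Spijker's lemma \cite{Sp} says that a rational function $f$ of degree at most $n$, without poles on a given circle, satisfies $\int|f'|\,|dz|\le2\pi n\max|f|$ on that circle. We apply the lemma as LeVeque and Trefethen do in \cite{LT}.

\begin{theo}\label{kreiss}
The system $\Sy$ is $\ell^2$-stable if and only if \textup{(KC)} and \textup{(AC)} hold.
\end{theo}

\begin{proof}
Let $R(z,w)=(I-zA-wB)^{-1}$. Condition (KC) says that $\|R(z,w)\|\lesssim(1-r)^{-1}$ for $|z|=|w|=r<1$.

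Assume $\ell^2$-stability. Then (AC) holds by Proposition~\ref{transfer}. By Remark~\ref{sup} and the maximum principle, $T^N$ and $U^N$ are uniformly bounded on $\Db$. From \eqref{fact},
\[ R(z,w)=(I-zT(w))^{-1}+(I-wU(z))^{-1}-I, \]
and summing the two geometric series gives (KC).

Conversely, assume (KC) and (AC). The Kreiss matrix theorem and the maximum principle give $\|(zA+wB)^k\|\le Mr^k$ for $|z|,|w|\le r$, so $\|R\|\le M/(1-r)$ there. Take $r=N/(N+1)$ and $|w|=r$. Each entry $f(z)$ of
\[ R(z,w)(I-wB)=\sum_{k\ge0}z^kT(w)^k \]
is rational of degree at most $n$ and is $O(N)$ on $|z|=r$. Its $N$th coefficient is
\[ \frac1{2\pi\I N}\int_{|z|=r}f'(z)z^{-N}\,dz, \]
which is $O(1)$ by Spijker's lemma. Thus $\|T^N\|\le C$ on $|w|=r$.

By (AC), there are $r_0>1$ and $C_0$ such that $T$ is holomorphic on $|w|\le r_0$ and $\|T^N\|\le C_0^N$ there. The three circles theorem gives
\[ \max_{\T}\|T^N\|\le C^{1-\vartheta}C_0^{N\vartheta},\qquad\vartheta=\frac{\log(1/r)}{\log(r_0/r)}=O(1/N). \]
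Hence $T^N$, and likewise $U^N$, is uniformly bounded on $\T$. Parseval's identity and Proposition~\ref{transfer} complete the proof.
\end{proof}

\begin{ex}\label{ex1}
The matrices
\[ A=\begin{bmatrix}0&1\\0&1/2\end{bmatrix},\qquad B=\begin{bmatrix}1&0\\0&0\end{bmatrix} \]
come from Example~8 of \cite{BM1}. The entries of $(z_1A+z_2B)^k$ are bounded by $2$ on $\T^2$, so (KC) holds, and the system is $\ell^1$-stable by \cite[Theorem 6.2]{BM1}. Since $B^kA=BA\ne0$ for $k\ge1$, we have $\Pp=\{1\}$.
\end{ex}

\begin{ex}\label{ex2}
The matrices
\[ A=\frac1{\sqrt2}\begin{bmatrix}1&1\\0&0\end{bmatrix},\qquad B=\frac1{\sqrt2}\begin{bmatrix}0&0\\1&-1\end{bmatrix} \]
belong to the family in \cite[Proposition 4.5]{BM2}. The pencil is unitary on $\T^2$ and $\rho(A),\rho(B)<1$, so the system is $\ell^2$-stable. The eigenvalue $(1+\sqrt2\,w)/(\sqrt2+w)$ of $T(w)$ gives a nonlinear conservative branch. By Lemma~\ref{deep} and Theorem~\ref{criterion}, $\Pp=[1,2]$.
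\end{ex}

\subsection*{Systems with one critical point}

\begin{defn}
Let $2\le q<K$ with $K$ even. A polynomial $P(z,w)$ has \emph{type $(q,K)$} if $(1,1)$ is its only zero in $\Db^2$, $P_z(1,1)\ne0$, and its zero set near $(1,1)$ is $\{(e^{-h(\theta)},e^{\I\theta})\}$, where $h$ has the form in Lemma~\ref{branch}(b) with $\phi'(0)\ne0$ and $q(\phi)=q$.
\end{defn}

The type is unchanged if $z$ and $w$ are interchanged. Indeed, $h=\I\varphi$ is then replaced by $-\I\varphi^{-1}(-\theta)$. Reversion of a series with real nonzero linear coefficient preserves both the first nonlinear degree and the first degree with a nonreal coefficient. The sign of $\re\kappa$ is forced by the absence of other zeros in $\Db^2$.

\begin{lem}\label{type}
If $P=\det(I-zA-wB)$ has type $(q,K)$, then $\Pp=[1,\,2+2/(K-q)]$.
\end{lem}

\begin{proof}
Since $P(z,0)$ and $P(0,w)$ have no zeros in $\Db$, we have $\rho(A),\rho(B)<1$. By \eqref{fact}, the system is regular, and each of $T$ and $U$ has exactly one critical block, of size $1$. This block has one cluster at each level $\tau\le K$, with $d=0$ and $m=\max\{1,\tau-q+1\}$. Now apply Theorem~\ref{criterion}.
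\end{proof}

\begin{ex}\label{ex4}
Let
\[ A=\begin{bmatrix}1/3&0\\0&0\end{bmatrix},\qquad B=\begin{bmatrix}1&-1/3\\1&0\end{bmatrix}, \]
so that $3P=3-3w+w^2-z$. The roots of $3-3w+w^2$ have modulus $\sqrt3$, and $|3-3w+w^2|^2=1+3|1-w|^4$ on $\T$. Moreover, $h=\I\theta+\I\theta^3-\frac32\theta^4+O(\theta^5)$. Thus $P$ has type $(3,4)$ and $\Pp=[1,4]$. The unstable system of \cite[Example 5.11]{BM3} has the same type.
\end{ex}

\begin{Prop}\label{realize}
Let $m\ge2$ and $0\le d\le m/2$ be integers. There are matrices $A,B$ with
\[ \Pp=\Bigl[1,\ \frac{2m}{m+2d-1}\Bigr]. \]
\end{Prop}

\begin{proof}
Choose $q\in\{2,3\}$ so that $K=m+q-1$ is even. For a large integer $M$, the formula
\[ f(e^{\I\theta})=e^{\I M\theta}\Bigl(1-\sin^K\frac\theta2\Bigr)\sum_{k=0}^K\frac{(\I\sin^q\theta)^k}{k!} \]
defines a polynomial $f$ with $f(0)=0$. Put $y=\sin^K(\theta/2)$. By Taylor's theorem, the sum has modulus at most $1+|\sin\theta|^K/(K+1)!\le1+y$, so $|f|\le1-y^2$ on $\T$. Also,
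\[ h(\theta):=\log f(e^{\I\theta})=\I M\theta+\I\sin^q\theta-2^{-K}\theta^K+O(\theta^{K+1}). \]
Hence $1-zf(w)$ has type $(q,K)$. Write
\[ F(w)=\begin{bmatrix}f(w)&(1-w)^{K-d}\\0&f(w)\end{bmatrix}=\sum_{k=0}^{M'}F_kw^k. \]
Let $A$ have first block column $F_0,\dots,F_{M'}$, let $B$ have identity blocks on the block superdiagonal, and let all other blocks be zero. Only the first block column of $T(w)$ is nonzero, and its top block is $F(w)$. Consequently, $\det(I-zA-wB)=(1-zf(w))^2$, the matrices $A$ and $B$ are nilpotent, and the system is regular.

The only critical block of $T$ is $hI+Q$, where $Q^2=0$ and $Q$ vanishes to exact order $K-d$. Similarly, the only critical block of $U$ is a $2\times2$ block $\tilde hI+\tilde Q$, where $\tilde h$ has the same $q$ and $K$ as $h$, and $\tilde Q^2=0$. By \eqref{fact},
\[ (I-wU(z))^{-1}=(I-zT(w))^{-1}(I-wB)^{-1}(I-zA). \]
Multiply by $(1-zf(w))^2$ and restrict to the smooth curve $zf(w)=1$ near $(1,1)$. Up to invertible holomorphic factors, the two sides become $\tilde Q\oplus0$ and $Q\oplus0$. Both $z$ and $w$ are local coordinates on this curve, so $\tilde Q$ also vanishes to exact order $K-d$.

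In either block, the clusters have levels $K-l$ for $0\le l<K$, with
\[ m(c)=\max\{1,m-l\},\qquad d(c)=\max\{0,d-l\}. \]
Since $2d\le m$, the ratio $s(c)$ is largest at $l=0$. Theorem~\ref{criterion} gives the result.
\end{proof}

\subsection*{The classification}

\begin{theo}\label{main}
For all $A,B\in\mathcal M_n(\C)$, the set $\Pp$ is either empty or equal to $[1,p_*]$, with $p_*$ in the set $\mathcal E$ of \eqref{E}. Conversely, every element of $\mathcal E$ is the critical exponent of a pair of real matrices of some size.
\end{theo}

\begin{proof}
Since $1\in\mathcal E$, we may assume that $\Pp$ contains some $p>1$. The system is then regular. Let $s_*$ be the supremum of $s(c)$ over the finite collection of blocks in Theorem~\ref{criterion}, with $s_*=-1$ if there are none. That theorem gives $s_*<1$ and
\[ \Pp=[1,p_*],\qquad p_*=\frac2{1+s_*}. \]
By Lemma~\ref{deep}, all but finitely many of the numbers $s(c)$ lie in finitely many sequences, each of which is constant or tends to $0$. Therefore either $s_*=0$, or $s_*=(2d-1)/m$ for some integers $m\ge1$ and $d\ge0$.

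If $s_*=0$, then $p_*=2$. If $d=0$, then $p_*=\infty$ for $m=1$, and $p_*=2+2/(m-1)$ otherwise. If $d\ge1$, then $p_*=2m/(m+2d-1)<2$. Its reduced numerator is odd when $m$ is odd, and divisible by $4$ when $m$ is even. Thus $p_*\in\mathcal E$.

Conversely, $A=B=0$ gives $p_*=\infty$, and Examples~\ref{ex1} and~\ref{ex2} give $1$ and $2$. Proposition~\ref{realize} with $d=0$ and $m=k+1$ gives $2+2/k$. It also gives each reduced fraction $a/b\in\mathcal E\cap(1,2)$. Take $(m,2d-1)=(a,2b-a)$ if $a$ is odd, and $(m,2d-1)=(a/2,b-a/2)$ if $4$ divides $a$. Finally, $(A\oplus\bar A,B\oplus\bar B)$ has the same set $\mathcal P$ as $(A,B)$, and it is similar to a real pair.
\end{proof}

\begin{cor}
Let $A,B\in\mathcal M_n(\C)$.
\begin{enumerate}
\item[(a)] If $\Sy$ is $\ell^p$-stable for some $p>4$, then it is Lyapunov stable for bounded data. This fails for $p=4$ when $n\ge2$.
\item[(b)] Suppose that \textup{(KC)} holds. If \textup{(AC)} fails, then $p_*=1$. Otherwise $p_*$ is $2$, $\infty$, or $2+2/k$ with $k\in\N$. Each of these values occurs under \textup{(KC)} for some $n$.
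\end{enumerate}
\end{cor}

\begin{proof}
Part (a) follows from Theorem~\ref{main} and Example~\ref{ex4}, padded with zeros. Part (b) follows from Theorems~\ref{kreiss} and~\ref{main}, Proposition~\ref{transfer}, Example~\ref{ex1} and \cite[Theorem 6.2]{BM1}.
\end{proof}

\section{Dependence on the dimension}

In this section, $P=\det(I-zA-wB)$ and $M_N=\max_{1\le k\le N}(\|T^k\|_{(1)}+\|U^k\|_{(1)})$. Under (AC), the $l$th coefficients of $T^k$ and $U^k$ are $O(C_0^kr_0^{-l})$ for some $r_0>1$. For a suitable integer $C$, the coefficients with $l\ge Ck$ therefore have a bounded sum. The proof of Proposition~\ref{transfer} then gives
\begin{equation}\label{gain}
\Gamma(N)\lesssim M_N\lesssim1+\Gamma(CN).
\end{equation}

\subsection*{Lower bounds}

\begin{theo}\label{gap}
Let $A,B\in\mathcal M_n(\C)$.
\begin{enumerate}
\item[(a)] If $\Sy$ is not $\ell^\infty$-stable, then $\Gamma(N)\gtrsim N^{1/((n+1)(n+2))}$.
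\item[(b)] If $p_*=2+2/k$ with $k\in\N$, then $k\le2n^2-2$.
\end{enumerate}
\end{theo}

\begin{proof}
\emph{(a)} Suppose first that (AC) fails, say $B^kA\not\to0$. On the span of the ranges of the matrices $B^kA$, there is a nonzero functional $y$ with $yB=\mu y$ and $|\mu|\ge1$. Necessarily $yA\ne0$. Hence $\|B^kA\|\gtrsim1$ and $\Gamma(N)\gtrsim N$.

If (AC) holds but the system is not regular, then $M_N$ grows exponentially. If a conservative branch has a nonzero nilpotent part, then $T$ or $U$ has a defective unimodular eigenvalue at some point of $\T$, and $M_N\gtrsim N$. In both cases \eqref{gain} gives the claim.

In the remaining case, Theorem~\ref{criterion} provides a block, say of $T$, and a cluster $c=(\tau,\psi)$ with $(m(c),d(c))\ne(1,0)$. Choose $c$ of least level in this block. For $p=\infty$ we have $e(c)\le-1/2$, so $M_N\gtrsim N^{1/(2\tau)}$ by Proposition~\ref{lower}. It remains to show that
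\[ \tau\le D:=\tfrac12(n+1)(n+2). \]

Put $\alpha=\psi'(0)$. We claim that some branch $h$ in $c$ satisfies
\begin{equation}\label{contact}
\tau-1\le\ord(h-\I\alpha\theta)<\infty,
\end{equation}
where $\ord$ is the order of vanishing at $0$. If $\psi$ is nonlinear, minimality gives $q(\psi)=\tau-1$, and every branch in $c$ will do. If $\psi$ is linear, then $d(c)\ge1$, while $\Pi_c$ is holomorphic by minimality and Lemma~\ref{calculus}(b). Thus $X_c\not\equiv0$. Since conservative branches have no nilpotent part, some branch in $c$ differs from $\I\alpha\theta$. This proves \eqref{contact}.

With $w_0$ and $\lambda$ as in \eqref{block}, put
\[ \Psi(\theta,y)=P\bigl(\lambda^{-1}e^{-\I\alpha\theta-y},\,w_0e^{\I\theta}\bigr). \]
By \eqref{fact}, $\Psi$ is divisible by $y-(h-\I\alpha\theta)$ as a power series in $y$ and $\theta^{1/n!}$. Its first nonzero Taylor coefficient in $y$ is therefore divisible by $h-\I\alpha\theta$. But $P$ has at most $D$ monomials, so this coefficient is a nonzero combination of at most $D$ exponentials in $\theta$. By Vandermonde's determinant, it vanishes to order at most $D-1$. Hence $\tau\le D$.

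\medskip\noindent\emph{(b)} By the proof of Theorem~\ref{main}, some cluster, say of $T$, has $m=k+1$. Its level is at least $k+2$. It contains no conservative branch, since such a branch would be nonlinear and would force $p_*\le2$. So it contains a dissipative branch $h$ of order $K\ge k+2$. After rotating $z$ and $w$, we may assume $\lambda=w_0=1$.

The arc $(e^{-h(\theta)},e^{\I\theta})$, $\theta>0$, lies in the zero set of an irreducible factor $P_1$ of $P$. The reflected polynomial
\[ P_1^*(z,w)=(zw)^n\,\overline{P_1(1/\bar z,1/\bar w)} \]
has degree at most $2n$, is a monomial times an irreducible polynomial, and vanishes on the arc $(e^{\overline{h(\theta)}},e^{\I\theta})$. The factor $P_1$ does not vanish on this second arc, for otherwise $T$ would have an eigenvalue of modulus greater than $1$ on $\T$. Hence $P_1$ and $P_1^*$ are coprime. Their intersection multiplicity at $(1,1)$ is at least $\ord(h+\bar h)=K$, and B\'ezout's theorem gives $K\le2n^2$.
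\end{proof}

\subsection*{Sharpness}

To approach the bound in Theorem~\ref{gap}(a), nearly all the coefficients of $P$ must be spent on contact at one point, while all other zeros are kept out of the bidisk. This is akin to constructing stable difference schemes of maximal order. As in the small Courant number analysis of Iserles and Strang \cite{IS}, we perturb an exact shift.

Let $n=2b+1\ge3$, and put
\[ a=b+1,\qquad K=\tfrac12(n-1)(n+3). \]
Note that $K=2b(b+2)$ is even.

We use the Brascamp--Lieb inequality \cite[Theorem 4.1]{BL} in the following form. Suppose that a probability density $e^{-V}$ on an open convex set has $\operatorname{Hess}V$ bounded below by a fixed positive definite quadratic form. Then the variance of a linear functional is at most the square of its dual norm with respect to that form.

\begin{lem}\label{positive}
There is a polynomial $G(z,w)$ of degree at most $n$ such that $g(t)=G(e^{\I at},e^{-\I bt})$ satisfies
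\[ \re g(t)>0\quad(0<t<2\pi),\qquad g(t)=\gamma t^K+O(t^{K+1})\quad\text{with }\gamma>0. \]
\end{lem}

\begin{proof}
For $0\le k\le n$, let $r_k$ be the integer nearest to $k(k+1)/(2n)$. For $1\le k\le n$, put
\[ \varepsilon_k=r_k-r_{k-1}\in\{0,1\},\qquad\nu_k=k-\varepsilon_k,\qquad\beta_k=k/n-\varepsilon_k. \]
Then $\varepsilon_1=0$, $\varepsilon_n=1$, $1\le\nu_1\le\dots\le\nu_n$, and
\begin{equation}\label{round}
\sum_{k=1}^n(\nu_k+1)=K+1,\qquad\sum_{k=1}^n\beta_k=0,\qquad\Bigl|\sum_{k=1}^l\beta_k\Bigr|\le\frac12\quad(l\le n).
\end{equation}
For $0\le t\le2\pi/n$, let
\[ f_k(t)=e^{-\I bkt}\Bigl(\frac{e^{\I nt}-1}{2\I}\Bigr)^{\nu_k}=e^{\I\beta_knt/2}\sin^{\nu_k}\frac{nt}2, \]
and let $f_k=0$ elsewhere on the real line. The convolution $g=f_1*\dots*f_n$ is continuous and supported in $[0,2\pi]$. By \eqref{round}, $g(t)\sim\gamma t^K$ as $t\to0^+$, with $\gamma>0$.

Since $\gcd(b,n)=1$, every integer has the form $nl-bk$ with $1\le k\le n$. The Fourier transform of $f_k$ vanishes at this integer unless $0\le l\le\nu_k$, and $nl-bk=al-b(k-l)$. On $[0,2\pi]$, the function $g$ is therefore a combination of the monomials $z^lw^{k-l}$, $0\le l\le k\le n$, evaluated at $(e^{\I at},e^{-\I bt})$. This defines $G$.

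It remains to prove positivity. Fix $t\in(0,2\pi)$ and put $s=n(t-\pi)/2$. Give the set
\[ \{y\in(-\pi/2,\pi/2)^n:\ y_1+\dots+y_n=s\} \]
the probability density proportional to $\prod_k\cos^{\nu_k}y_k$, and let $\Phi=\sum_k\beta_ky_k$. Then $\re g(t)$ is a positive multiple of $\mathbb E\cos\Phi$. The function $\cos x+x^2/\pi$ attains its minimum $\pi/4$ at $x=\pm\pi/2$. It therefore suffices to show that $\mathbb E\Phi^2<\pi^2/4$. By the symmetry $y\mapsto-y$, we may assume $s\le0$.

\medskip\noindent\emph{The variance.}
The Hessian of $-\sum\nu_k\log\cos y_k$ is at least $\operatorname{diag}(\nu_k)$, so $\operatorname{Var}\Phi\le\sum\beta_k^2/\nu_k$. The terms with $\varepsilon_k=0$ equal $k/n^2$ and have $k<n$, so they total at most $1/2$. The other terms equal $\omega_k=(1-k/n)^2/(k-1)$, which decreases for $2\le k\le n$. Summation by parts and \eqref{round} give
\[ \sum_{k=2}^n\varepsilon_k\omega_k=\sum_{k=2}^n\frac kn\,\omega_k-\sum_{k=2}^n\beta_k\omega_k\le\frac2n\sum_{k=2}^n\Bigl(1-\frac kn\Bigr)^2+\Bigl(\frac12+\frac1n\Bigr)\omega_2\le\frac23+\frac12. \]
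Hence $\operatorname{Var}\Phi\le5/3$.

\medskip\noindent\emph{The mean.}
Let $\mu_k=\mathbb Ey_k$. In the marginal density of one or two coordinates with sum $x$, the remaining coordinates contribute a factor $\varrho(s-x)$. Here $\varrho$ is a convolution of even unimodal functions, and so is even and unimodal. Since $s\le0$, the function $\Delta(x)=\varrho(s-x)-\varrho(s+x)$ satisfies $x\Delta(x)\le0$. By symmetrization, $\mu_k$ is a positive multiple of
\[ \int y\cos^{\nu_k}y\ \Delta(y)\,dy\le0. \]
Similarly, with $l=\nu_{k+1}-\nu_k\ge0$, the difference $\mu_{k+1}-\mu_k$ is a positive multiple of
\[ \iint(y'-y)(\cos^ly'-\cos^ly)(\cos y\cos y')^{\nu_k}\Delta(y+y')\,dy\,dy'. \]
The product of the first two factors vanishes or has the sign of $-(y+y')$, so the integrand is nonnegative. Thus $-\pi/2\le\mu_1\le\dots\le\mu_n\le0$. Summation by parts and \eqref{round} give $|\mathbb E\Phi|\le\pi/4$.

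Altogether, $\mathbb E\Phi^2\le5/3+\pi^2/16<\pi^2/4$.
\end{proof}

\begin{theo}\label{sharp}
Let $n\ge3$ be odd, $K=(n-1)(n+3)/2$, and $1\le k\le K-2$. There are $A,B\in\mathcal M_n(\C)$ satisfying \textup{(KC)} and \textup{(AC)} such that
\[ p_*=2+\frac2k\qquad\text{and}\qquad\Gamma(N)\asymp N^{k/((n-1)(n+3))}. \]
\end{theo}

\begin{proof}
We construct a polynomial of degree at most $n$ and type $(q,K)$, where $q=K-k$.

\medskip\noindent\emph{Step 1.}
Let $P_0=1-z^bw^a+\varepsilon G$, with $\varepsilon>0$ small. Its zeros in $\Db^2$ are close to those of $1-z^bw^a$, which form the circle $\{(e^{\I at},e^{-\I bt})\}$ because $\gcd(a,b)=1$. Write such a zero as $(e^{\I at-y_1},e^{-\I bt-y_2})$, where $y_1,y_2$ are small, $y_1\ge0$ and $\re y_2\ge0$. Then $y=by_1+ay_2$ satisfies $\re y\ge0$ and $|y_1|+|y_2|\le3|y|$. Hence
\[ 0=P_0=y\,(1+o(1))+\varepsilon g(t), \]
uniformly as $\varepsilon\to0$. By Lemma~\ref{positive}, the values of $g$ lie in a sector $|\arg\zeta|\le\beta<\pi/2$. For small $\varepsilon$ the two terms cannot cancel, so both vanish. Thus $(1,1)$ is the only zero of $P_0$ in $\Db^2$.

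With $\alpha=a/b$, we have
\[ P_0(e^{-\I\alpha\theta-y},e^{\I\theta})=\varepsilon g(-\theta/b)+(b+O(\varepsilon))\,y+O(|y|^2+|y\theta|). \]
So the zero set near $(1,1)$ is $\{(e^{-h_0(\theta)},e^{\I\theta})\}$, where $h_0=\I\alpha\theta+\theta^K\kappa_0(\theta)$ and $\re\kappa_0(0)<0$. We now fix $\varepsilon$.

\medskip\noindent\emph{Step 2.}
For real $\mu$, the requirement
\[ P(e^{-\I\alpha\theta-\I\mu\theta^q},e^{\I\theta})=O(\theta^K) \]
imposes $K$ linear conditions on polynomials $P$ of degree at most $n$, and these depend continuously on $\mu$. At $\mu=0$, the monomials give more than $K$ distinct exponentials, because $g\not\equiv0$ vanishes to order $K$. The conditions are then independent by Vandermonde's determinant. Hence there are solutions $P_\mu$ with $P_\mu\to P_0$ as $\mu\to0$.

By the implicit function theorem, the zero set of $P_\mu$ in a fixed neighborhood of $(1,1)$ is described by
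\[ h_\mu=\I\alpha\theta+\I\mu\theta^q+\theta^K\kappa_\mu(\theta), \]
where $\kappa_\mu\to\kappa_0$ uniformly near $0$. On a fixed small disk and for small $\mu$, we have $\re\kappa_\mu\le-\eta<0$ and $\im h_\mu'\ge\alpha/2$. Therefore
\[ \re h_\mu(x+\I y)\le-\eta x^K-\alpha y/2\qquad(y\ge0). \]
So $(1,1)$ is the only zero in $\Db^2$ within a fixed neighborhood of $(1,1)$. By compactness, there are no others when $\mu$ is small. Thus $P_\mu$ has type $(q,K)$ for small $\mu\ne0$.

\medskip\noindent\emph{Step 3.}
Dickson \cite{Di} proved that every complex ternary form of degree $n$ is the determinant of an $n\times n$ matrix of linear forms. Since $P_\mu(0,0)\ne0$, this gives $A,B\in\mathcal M_n(\C)$ with $\det(I-zA-wB)=P_\mu/P_\mu(0,0)$. Lemma~\ref{type} gives $p_*=2+2/k$, and Theorem~\ref{kreiss} gives (KC) and (AC).

Proposition~\ref{lower}, at level $K$ and with $p=\infty$, gives $M_N\gtrsim N^{k/(2K)}$. The matching upper bound is the classical scalar one \cite{He}. To obtain it, write the scalar block of $T$ or $U$ as in Lemma~\ref{branch}(b). Apply Lemma~\ref{osc} with phase $\phi$ and amplitude $e^{N(h-\I\phi)}$, once on $|\theta|\lesssim N^{-1/q}$ and dyadically elsewhere. This yields
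\[ \|T^N\|_{(1)}+\|U^N\|_{(1)}\lesssim1+\sum_{\delta\text{ dyadic}}(N\delta^q)^{1/2}e^{-\eta' N\delta^K}\lesssim N^{k/(2K)} \]
for some $\eta'>0$. The result follows from \eqref{gain}.
\end{proof}

\begin{cor}\label{asym}
Let $n\ge3$. Let $\gamma_n$ be the infimum of $\liminf_{N\to\infty}\log\Gamma(N)/\log N$ over the complex $n\times n$ systems that are not $\ell^\infty$-stable. Let $k_n$ be the largest $k$ for which $2+2/k$ is the critical exponent of a complex $n\times n$ system. Then
\[ \frac1{(n+1)(n+2)}\le\gamma_n\le\frac1{n^2-4},\qquad\frac{n^2}2-4\le k_n\le2n^2-2. \]
In particular, $n^2\gamma_n\to1$.
\end{cor}

\begin{proof}
Combine Theorems~\ref{gap} and~\ref{sharp}. For even $n$, add a zero row and column to the examples of size $n-1$, for which $2K=n^2-4$.
\end{proof}

\section{Concluding remarks and future directions}

The Kreiss condition of \cite{BM1} belongs naturally to $\ell^2$ data. Once (AC) holds, it is equivalent to regularity together with $d(c)=0$ for every cluster, and it says nothing about dispersion. Dispersion alone then determines which of the values $2$, $2+2/k$ and $\infty$ is the critical exponent. The exponents in $(1,2)$ arise when dispersion partly compensates for a pole.

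Several questions remain. Theorem~\ref{criterion} requires $p>1$, so it does not distinguish $\Pp=\{1\}$ from $\Pp=\emptyset$. Corollary~\ref{asym} determines $\gamma_n$ only asymptotically, and $k_n$ only up to an asymptotic factor of $4$. Finally, our proofs rely on Puiseux expansions in a single frequency variable. We do not know the set of critical exponents for systems with three or more indices.

\end{document}
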